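# Cities with Infinitely Many Districts in a Network Model for Urban Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Mean-Field Game–Optimal Transport model of a city of workers and firms on a network, with quadratic Hamiltonians, a common viscosity, standard Kirchhoff conditions and a commuting cost proportional to the $p$-th power of the distance. We show that its equilibrium can have infinitely many alternating residential and business districts at almost every time. This occurs on trees for $p=1$ and on chains of edges for $1<p<2$, with uniform initial densities and small housing costs that are constant on each edge. For $p=1$ the derivative of the wage has infinite variation. The examples come from a general theorem: under an explicit condition on the rents, at almost every time districts accumulate at each endpoint of a mixed zone lying inside a bridge ($p=1$) or an edge of a chain ($1<p<2$). The range of exponents is sharp: for $p\ge2$ and small costs, the simplest example has exactly two districts after an initial time interval.

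**2020 Mathematics Subject Classification.** 91A16; 49Q22; 35R02; 35R35.

## 1 Introduction

The map of a city is usually read as a short list of districts. In some of them residents outnumber jobs, in others jobs outnumber residents, and in the remaining mixed zones people work where they live. Explaining this partition is a main purpose of the equilibrium theory of land use [7, 14].

A dynamic theory was proposed by Barilla, Carlier and Lasry [2]. Workers and firms relocate at a cost and under noise, and at each time the labour market clears through an Optimal Transport problem. Camilli, Festa and Marzufero [6] posed this model on a network. For $C^1$ commuting costs they proved existence of an equilibrium, uniqueness for monotone rents, and Lipschitz continuity of the wage in space. Their simulations, most of which use a linear commuting cost, display a few clusters. One would like to improve their theorem to a description of the city, with finitely many districts and a piecewise smooth wage, at least for simple data.

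We show that no such improvement holds in general. We take quadratic Hamiltonians, the same viscosity for both populations, standard Kirchhoff conditions, and a commuting cost proportional to $d^p$. Consider two consecutive roads, uniformly populated at time zero, and make housing slightly more expensive for the workers on one of them. If $1\le p<2$, the unique equilibrium has infinitely many districts at almost every time (Theorem 4.1). For $1<p<2$ this example falls under the hypotheses of [6], after a truncation of the Hamiltonians that does not affect the solution. For $p=1$ it extends to all trees with at least two edges, and the wage is neither piecewise $C^1$ nor a difference of convex functions on some edge. For $p\ge 2$ and small costs, the same city has exactly two districts after an initial time interval (Proposition 4.3).

The reason is that the net flux of commuters $F$ satisfies an equation whose principal part is
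$$\partial_t^2F-\partial_x^4F=|F|^{p-2}F .$$
For $p<2$ the flux can vanish on open sets, which are the mixed zones. Theorem 3.2 states that, at almost every time, it cannot leave such a zone with a constant sign.

For ordinary differential equations this behaviour is classical. It is Fuller's chattering [8], and it appears in the variational problem of Berkovitz and Pollard [3], which combines $\int|y''|^2$ with $\int|y|$. For higher order parabolic equations, oscillations at interfaces have been studied through self-similar profiles, which again solve ordinary differential equations [5, 9]. Here no such reduction is available, and the boundary of a mixed zone moves with no known regularity. The main new step is an argument that needs no regularity of this boundary. It uses three known techniques: energy estimates for dead cores [4], blow-up at a free boundary [16], and test functions for higher order inequalities [15]. To our knowledge, the accumulation of districts has not been noticed before in the models of [2, 6].

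Section 2 describes the model. Section 3 contains the general theorem and Section 4 the examples. Section 5 lists what remains open. Auxiliary results are proved in Appendix A.

## 2 The Two Population Model and Its Districts

Let $\Gamma$ be a connected network with finitely many edges $\Gamma_\alpha$, each identified with an interval $[0,\ell_\alpha]$. We write $d$ for the geodesic distance, $|\Gamma|$ for the total length, $\partial$ for the derivative along an edge and $\partial_\alpha$ for the outward derivative at a vertex. Integrals are taken with respect to length. An edge is a *bridge* if removing an interior point of it disconnects $\Gamma$. The network is a *tree* if all edges are bridges, and a *chain* if it is isometric to an interval.

**The Mean-Field Game–Optimal Transport System.** The index $\iota=1$ refers to workers and $\iota=2$ to firms. We fix a horizon $T>0$, a viscosity $\mu>0$, mobility costs $\rho_1,\rho_2>0$ and the commuting cost
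$$c(x,y)=\frac{\kappa}{p}\,d(x,y)^p,\qquad \kappa>0,\quad p\ge1 .$$
We denote by $\mathcal C(m_1,m_2)$ the corresponding optimal transport cost. The problem (MFGOT) consists of the following conditions.

(i) *Forward-backward system:* on each edge,
$$-\partial_t\varphi_\iota-\mu\,\partial^2\varphi_\iota+\frac{|\partial\varphi_\iota|^2}{2\rho_\iota}=S_\iota,\qquad \partial_tm_\iota-\mu\,\partial^2m_\iota-\partial(m_\iota b_\iota)=0,$$
where $S_\iota:=R^\iota+\theta_\iota$ and $b_\iota:=\partial\varphi_\iota/\rho_\iota$.

(ii) *Transition conditions:* at each vertex $\varphi_\iota$ and $m_\iota$ are continuous and, summing over the adjacent edges, $\sum_\alpha\partial_\alpha\varphi_\iota=\sum_\alpha\partial_\alpha m_\iota=0$.

(iii) *Initial-terminal conditions:* $\varphi_\iota(T)=0$ and $m_\iota(0)=m_0^\iota$.

(iv) *Labour market:* at each time $\theta_1$ is $c$-concave with zero mean, $\theta_2(y)=\theta_1^c(y):=\min_x\{c(x,y)-\theta_1(x)\}$, and
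$$\mathcal C(m_1,m_2)=\int_\Gamma\theta_1m_1+\int_\Gamma\theta_2m_2 .$$

The function $\theta_2$ is the wage. The initial data are positive probability densities in $H^1(\Gamma)$. We write $R^\iota(t,x)$ for the rents evaluated along the solution, so they may depend on $(m_1,m_2)$ in any way. We assume that they are measurable, bounded and, uniformly in $t$, Lipschitz on each edge. They may jump at the vertices. By (iv), there is $B=B(c,\Gamma)$ such that $|\theta_\iota|,|\partial\theta_\iota|\le B$.

Let $W^{2,1}_q$ be the space of functions with $u,\partial u,\partial^2u,\partial_tu\in L^q$ on each rectangle $(0,T)\times\Gamma_\alpha$. As in [1, 6], a solution has $\varphi_\iota\in W^{2,1}_2$ and $\theta_\iota$ measurable, while $m_\iota\in L^2(0,T;H^1(\Gamma))\cap C([0,T];L^2(\Gamma))$ solves its equation weakly. By Proposition A.1, the densities are continuous and positive on $[0,T]\times\Gamma$.

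Replacing $t,\varphi_\iota,\rho_\iota$ by $\mu t,\mu\varphi_\iota,\mu^2\rho_\iota$, **we assume from now on that $\mu=1$.**

**Districts and Mixed Zones.** A *residential district* at time $t$ is a connected component of $\{m_1(t)>m_2(t)\}$. A *business district* is a component of $\{m_1(t)<m_2(t)\}$.

If $x$ is interior to a bridge, let $M_\iota(t,x)$ be the mass of $m_\iota(t)$ in the component of $\Gamma\setminus\{x\}$ lying to the left of $x$. The net flux of commuters through $x$ is
$$F:=M_1-M_2,\qquad\text{so that}\quad \partial F=m_1-m_2 .$$
A *mixed zone* at time $t$ is a maximal interval of positive length in the bridge on which $F(t,\cdot)=0$.

## 3 Accumulation of Districts

Let $I$ be an open interval in a bridge, and set $D:=\partial R^2/\rho_2-\partial R^1/\rho_1$. We assume one of the following.

**(A)** $p=1$, and $|D|\le\kappa'(1/\rho_1+1/\rho_2)$ a.e. in $(0,T)\times I$ for some $\kappa'<\kappa$.

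**(B)** $1<p<2$, $\Gamma$ is a chain, and $D=0$ a.e. in $(0,T)\times I$.

For instance, the inequality in (A) holds when the Lipschitz constants of both rents on $I$ are at most $\kappa'$. No monotonicity of the rents is needed. We use the notation
$$L:=\partial_t^2-\partial^4,\qquad \beta:=\frac4{2-p},\qquad Q_r(t,x):=(t-r^2,t+r^2)\times(x-r,x+r),$$
with $Q_r:=Q_r(0,0)$. When $p=1$, the expression $|F|^{p-1}$ means $1$.

**Proposition 3.1.** *Assume (A) or (B), and let $\Omega$ be an open rectangle with closure in $(0,T)\times I$. Then $F,\partial F,\partial^2F,\partial_tF$ are continuous on $\overline\Omega$ and*
$$LF=g+e_0+\partial e_1\tag{3.1}$$
*in the sense of distributions, where a.e. in $\Omega$*
$$gF\ge\lambda|F|^p,\qquad |g|\le K|F|^{p-1},\qquad |e_0|+|e_1|\le K\big(|\partial F|+|\partial^2F|+|\partial_tF|\big).\tag{3.2}$$
*The constants $\lambda,K>0$ depend only on $p,\kappa,\kappa',\rho_\iota$, on positive upper and lower bounds for $m_\iota$, and on bounds for $\partial R^\iota,\partial m_\iota,b_\iota$ in $\Omega$.*

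*Proof.* We omit the index $\iota$ at first. Testing the Fokker-Planck equation with functions that are constant on each side of the bridge gives
$$\partial_tM-\partial^2M=mb .\tag{3.3}$$
By Proposition A.1, $m$ is locally in $W^{2,1}_4$, and $m,\partial m,b$ are continuous. This proves the continuity assertion.

Differentiating the Hamilton-Jacobi equation gives $\partial_tb+\partial^2b=b\,\partial b-\partial S/\rho$. The right-hand side is in $L^4$, so $b$ is locally in $W^{2,1}_4$. We may therefore apply $\partial_t+\partial^2$ to (3.3) and use the product rule:
$$\begin{aligned}LM&=b\big(2\partial^2m+\partial(mb)\big)+2\,\partial m\,\partial b+m\big(b\,\partial b-\partial S/\rho\big)\\&=\partial\big(2b\,\partial m+mb^2\big)-\frac m\rho\,\partial S=\partial\Big(\frac{(\partial_tM)^2-(\partial^2M)^2}{\partial M}\Big)-\frac m\rho\,\partial S .\end{aligned}$$
Let $e_1$ be the difference of the quotients in the last bracket for $\iota=1$ and $\iota=2$. The quotient is the same smooth function of $(\partial M,\partial^2M,\partial_tM)$ for both populations, so $e_1$ satisfies the bound in (3.2). Subtracting the two equations, we obtain
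$$LF=\partial e_1-\frac{m_1}{\rho_1}\partial\theta_1+\frac{m_2}{\rho_2}\partial\theta_2+m_2D-\frac{\partial R^1}{\rho_1}\,\partial F .$$

In case (B), take $e_0=-\partial R^1\,\partial F/\rho_1$ and let $g$ be the sum of the two terms containing the potentials. Then (3.2) follows from Proposition A.3(ii).

In case (A), Proposition A.3(i) gives $\theta_1=-\theta_2$, $|\partial\theta_2|\le\kappa$ and $F\,\partial\theta_2=\kappa|F|$. Then (3.2) holds with
$$g=m_2\Big[\Big(\frac1{\rho_1}+\frac1{\rho_2}\Big)\partial\theta_2+D\Big],\qquad e_0=\frac{\partial\theta_2-\partial R^1}{\rho_1}\,\partial F .\qquad\square$$

We now state the general result.

**Theorem 3.2.** *Consider a solution of (MFGOT) satisfying (A) or (B). For almost every $t\in(0,T)$, the following holds at every endpoint $x_0\in I$ of a mixed zone.*

*(i) The flux $F(t,\cdot)$ takes both signs in every neighbourhood of $x_0$.*

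*(ii) Infinitely many residential districts and infinitely many business districts accumulate at $x_0$.*

*(iii) If $p=1$, then $\partial\theta_2(t,\cdot)$ has infinite essential variation in every neighbourhood of $x_0$.*

*Proof.* Since $F(t,\cdot)$ vanishes on one side of $x_0$, (i) implies that $\partial F=m_1-m_2$ takes both signs arbitrarily close to $x_0$ on the other side. This gives (ii). Statement (iii) follows from (i) and Proposition A.3(i).

We prove (i). The form of (3.1)–(3.2) is preserved by changing the sign of $F$, of $x$ or of $t$. It therefore suffices to treat left endpoints near which $F(t,\cdot)\ge0$. If such an endpoint exists at time $t$, there are rationals $a_1<a_2<a_3$ in $I$ such that $t$ belongs to the Borel set
$$E:=\{t\in(0,T):\ F(t,a_1)>0,\ \ F(t,\cdot)\ge0\text{ on }[a_1,a_3],\ \ F(t,\cdot)=0\text{ on }[a_2,a_3]\}.$$
We must show that $E$ is a null set. For $t\in E$ put
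$$s(t):=\sup\{x\in[a_1,a_3]:F(t,x)>0\}\in(a_1,a_2].$$

Fix a density point $t_0\in E$. Set $x_0=s(t_0)$, $z_0=(t_0,x_0)$ and $\omega(r)=\sup_{Q_r(z_0)}|F|$ for $0<r\le r_0$, with $r_0$ small. We consider locally uniform limits $U$ on $\mathbb R^2$ of the functions
$$u_n(t,x)=N_n^{-1}F(t_0+r_n^2t,\ x_0+r_nx),\qquad r_n\to0,\quad N_n\ge r_n^\beta .$$
The sets $r_n^{-2}(E-t_0)$ become dense in each bounded interval. Hence every such limit satisfies
$$U\ge0\ \text{ in }\mathbb R^2,\qquad U(0,x)=0\ \text{ for }x\ge0 .\tag{3.4}$$

*Step 1: growth at $z_0$.* We claim that, with $\delta_0$ as in Proposition A.5 and some $C$ depending on $t_0$,
$$\delta_0r^\beta\le\omega(r)\le Cr^\beta\qquad(0<r\le r_0).\tag{3.5}$$
The point $z_0$ is a limit of points where $F\neq0$. Proposition A.5 at these points and the continuity of $F$ give the lower bound.

Suppose that the upper bound fails. Let $r_n$ maximize $\omega(r)r^{-\beta}$ on $[1/n,r_0]$, and put $N_n=\omega(r_n)$. Then $r_n\to0$ and $N_nr_n^{-\beta}\to\infty$. Moreover $\sup_{Q_1}|u_n|=1$, and $\sup_{Q_R}|u_n|\le R^\beta$ for $1\le R\le r_0/r_n$.

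By Proposition A.6, a subsequence converges to a function $U\not\equiv0$ of polynomial growth with $LU=0$. The symbol of $L$ vanishes only at the origin, so $U$ is a polynomial. By (3.4), $U(0,\cdot)\equiv0$. Since $U\ge0$, also $\partial_tU(0,\cdot)\equiv0$. The equation $\partial_t^2U=\partial^4U$ now shows that all time derivatives of $U$ vanish at $t=0$. Thus $U\equiv0$, a contradiction.

From now on $N_n=r_n^\beta$. By (3.5) and Proposition A.6, every sequence $r_n\to0$ has a subsequence along which $u_n$ converges. The limit satisfies (3.4), $LU\ge0$ and $\sup_{Q_1}U\ge\delta_0$.

*Step 2: propagation to smaller scales.* Call a small number $h\ne0$ *clear* if
$$F(t_0+h,x)=0\qquad\text{for }x_0+|h|^{1/2}\le x\le x_0+11|h|^{1/2}.$$
We claim that if $h>0$ is clear and small enough, then every $h'\in[h/4,h/2]$ is clear.

Otherwise there are clear numbers $h_n\downarrow0$ and numbers $h_n'\in[h_n/4,h_n/2]$ that are not clear. Take $r_n=h_n^{1/2}$ and pass to a limit $U$. It vanishes on $\{0,1\}\times[1,11]$. By Proposition A.7, it vanishes on $[0,1]\times\mathbb R$. For large $n$ we thus have $|u_n|\le\delta_02^{-\beta}$ on $[0,1]\times[-1,12]$. Proposition A.5, applied to $F$ with radius $r_n/2$, gives $u_n=0$ on $[1/4,1/2]\times[0,11]$. Hence $h_n'$ is clear, a contradiction.

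By iteration, if there are arbitrarily small positive clear numbers, then all small positive numbers are clear. The same holds for negative numbers.

These two situations cannot both occur. If they did, any limit $U$ would vanish on $\{-1,0,1\}\times[1,11]$, and hence on $[-1,1]\times\mathbb R$ by Proposition A.7. This contradicts $\sup_{Q_1}U\ge\delta_0$. So, for at least one choice of sign, no small $h$ of that sign is clear.

If $h$ is small, $t_0+h\in E$ and $s(t_0+h)\le x_0+|h|^{1/2}$, then $h$ is clear. We conclude that there are a sign $\pm$ and an integer $j$ such that
$$s(t)>s(t_0)+|t-t_0|^{1/2}\qquad\text{for all }t\in E\text{ with }0<\pm(t-t_0)<1/j .\tag{3.6}$$

*Step 3: the exceptional times.* Fix a sign, an integer $j$ and an interval of length less than $1/j$. Let $A$ be the set of points $t_0\in E$ in this interval that satisfy (3.6). Any $t,t'\in A$ satisfy $|t-t'|\le|s(t)-s(t')|^2$.

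Divide $[a_1,a_2]$ into $n$ equal parts and take their preimages under $s$. This covers $A$ by $n$ sets of diameter at most $(a_2-a_1)^2/n^2$, so $A$ is null. By Step 2, countably many such sets cover the density points belonging to $E$. The Lebesgue density theorem shows that $E$ is null. $\square$

## 4 Examples and Sharpness of the Exponent

We take uniform initial densities and housing costs that are constant on each edge:
$$m_0^1=m_0^2=\bar m:=\frac1{|\Gamma|},\qquad R^\iota=\varepsilon\Lambda^\iota_\alpha\ \text{ on }\Gamma_\alpha,\qquad \Lambda^\iota_\alpha\in\mathbb R .\tag{4.1}$$
Housing costs of this form are used in [6, Test 3]. By Proposition A.2, for these data (MFGOT) has a solution, which is unique up to changing the potentials on a null set of times.

### 4.1 A City with Infinitely Many Districts

**Theorem 4.1.** *Let $p=1$ and $\Gamma$ be a tree, or let $1<p<2$ and $\Gamma$ be a chain. Let $\kappa,\rho_1,\rho_2,T>0$ be arbitrary, and assume that $\Lambda^1_\alpha/\rho_1-\Lambda^2_\alpha/\rho_2$ is not the same on all edges. There is $\varepsilon_*>0$ such that, for $0<\varepsilon<\varepsilon_*$, the solution with data (4.1) has the following properties.*

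*(i) At every time, the middle half of each edge lies in a mixed zone.*

*(ii) At almost every $t\in(0,T)$, there are infinitely many residential districts and infinitely many business districts.*

*(iii) If $p=1$, then at almost every $t\in(0,T)$ there is an edge on which $\partial\theta_2(t,\cdot)$ is not of bounded variation.*

*Proof.* We have $D=0$ on each edge, so (A) or (B) holds on every open edge.

*Mixed zones.* Let $\varepsilon\le1$. Then $S_\iota$ is bounded independently of $\varepsilon$. By (A.2), the functions $m_\iota,1/m_\iota,\partial m_\iota,b_\iota$ are continuous on each $[0,T]\times\Gamma_\alpha$ and bounded independently of $\varepsilon$. Hence (3.1)–(3.2) hold on the whole rectangle $(0,T)\times\Gamma_\alpha$, with $\lambda$ and $K$ independent of $\varepsilon$. By (3.3), $F$ is Lipschitz in $(t,x)$ uniformly in $\varepsilon$, and
$$F=0\ \text{ at }t=0,\qquad \partial_tF=\partial^2F\ \text{ at }t=T .\tag{4.2}$$

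We apply the identity (A.3) to our solution and to $(\tilde\varphi_\iota,\tilde m_\iota,\tilde S_\iota)=(0,\bar m,0)$. Since $\theta_1(t,x)+\theta_2(t,x)\le c(x,x)=0$, we get
$$\int_0^T\mathcal C(m_1,m_2)\,dt\le\sum_\iota\int_0^T\!\!\int_\Gamma\theta_\iota(m_\iota-\bar m)\le-\sum_\iota\int_0^T\!\!\int_\Gamma R^\iota(m_\iota-\bar m)\le C\varepsilon .$$
Every transport plan carries a mass at least $|F(t,x)|$ across $x$. Therefore $\int_\Gamma|F|\le(p\,\mathcal C(m_1,m_2)/\kappa)^{1/p}$. Together with the Lipschitz bound, this shows that $F\to0$ uniformly as $\varepsilon\to0$. The second part of Proposition A.5, with $r=\min\{1,\sqrt T,\ell_\alpha/4\}$, gives (i).

*The densities differ at almost every time.* Let $Z=\{t:m_1(t)=m_2(t)\}$, and suppose that $Z$ has positive measure. At a non-isolated point of $Z$, both $F$ and $\partial_tF$ vanish on every edge, so $b_1=b_2$ by (3.3).

Put $v=\varphi_1/\rho_1-\varphi_2/\rho_2$, and let $\bar v(t)$ be its mean over $\Gamma$. The function $v-\bar v\in H^1(0,T;L^2(\Gamma))$ vanishes at almost every $t\in Z$, and hence so does its time derivative. Divide the Hamilton-Jacobi equations by $\rho_\iota$ and subtract them. For almost every $t\in Z$ we find
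$$\varepsilon\Big(\frac{\Lambda^1_\alpha}{\rho_1}-\frac{\Lambda^2_\alpha}{\rho_2}\Big)+\frac{\theta_1}{\rho_1}-\frac{\theta_2}{\rho_2}=-\bar v'(t)\qquad\text{on every edge }\Gamma_\alpha .$$
The potentials are continuous on $\Gamma$, while the first term jumps at some vertex. This is a contradiction.

*Conclusion.* At almost every time there is an edge on which $F\not\equiv0$. The mixed zone given by (i) then has an endpoint in the interior of that edge. Theorem 3.2 yields (ii) and (iii). $\square$

**Remark 4.2.** (a) Let $\bar u>\max_\iota\|b_\iota\|_\infty$. Our solution also solves the system of [6] with zero coupling costs and Hamiltonians
$$H^\iota_\alpha(q)=\sup_{|u|\le\bar u}\Big\{-uq-\frac{\rho_\iota}2u^2-\varepsilon\Lambda^\iota_\alpha\Big\}.$$
These are convex, Lipschitz and $C^1$. On a chain, $c$ is $C^1$ when $p>1$. Thus for $1<p<2$ the example is the unique equilibrium constructed in [6, Section 3].

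(b) Reflecting a chain and halving the densities produces a solution on a ring of twice the length. Indeed, the folding map does not increase distances, so the reflected potentials are admissible, and the reflected plan attains equality in the constraint. The phenomenon therefore also occurs with periodic boundary conditions.

(c) Fix a time as in Theorem 4.1(ii). One edge contains arbitrarily many successive intervals on which the integral of $m_1-m_2$ alternates in sign. Hence, along any sequence of continuous densities converging weakly to $(m_1(t),m_2(t))$, the number of districts tends to infinity. The number of districts seen in a convergent numerical approximation cannot stabilize under refinement.

### 4.2 Exponents $p\ge2$

Theorem 4.1 holds for every $\kappa>0$. The next result shows that it fails for each $p\ge2$.

**Proposition 4.3.** *Let $p\ge2$, and let $\Gamma=[-1,1]$ have vertices $-1,0,1$. Take the data (4.1) with $R^1=\varepsilon\operatorname{sgn}x$ and $R^2=0$. For every $\tau\in(0,T)$ there is $\delta>0$ such that, if $\kappa,\varepsilon\in(0,\delta)$, there is exactly one residential district and exactly one business district at every $t\in[\tau,T]$.*

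*Proof.* Here (ii) reduces to $C^1$ matching at $0$ and Neumann conditions at $\pm1$. Let $\kappa,\varepsilon\le1$ and $\sigma=\max_\iota\|S_\iota\|_\infty$. By (A.2), $\|F\|_\infty\le C\sigma$. Since $|F|\le1$ and $p\ge2$, Proposition A.3(ii) gives $|\partial\theta_1|\le C\kappa\sigma$. Hence
$$\|\theta_2\|_\infty\le\|\theta_1\|_\infty\le C\kappa\sigma,\qquad \sigma\le\varepsilon+C\kappa\sigma .$$
It follows that $S_1/\varepsilon\to\operatorname{sgn}x$ and $S_2/\varepsilon\to0$ uniformly as $(\kappa,\varepsilon)\to(0,0)$.

By (A.2), $\varphi_\iota/\varepsilon$ and $(m_\iota-\bar m)/\varepsilon$ are bounded in $W^{2,1}_4$. Their weak limits solve the linearized system, whose solution is unique. Therefore $(m_1-m_2)/\varepsilon$ converges uniformly, together with its space derivative, to the function $w$ determined by
$$-\partial_tf-\partial^2f=\operatorname{sgn}x,\quad f(T)=0,\qquad \partial_tw-\partial^2w=\frac{\bar m}{\rho_1}\partial^2f,\quad w(0)=0,$$
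with Neumann conditions at $\pm1$.

Both $f$ and $w$ are odd in $x$. Let $P_t$ be the heat semigroup on $(0,1)$ with a Dirichlet condition at $0$ and a Neumann condition at $1$. On $(0,1)$ we have $\partial^2f(t)=P_{T-t}1-1<0$ for $t<T$. Duhamel's formula gives $w(\tau/2)<0$ there, and $w(t)\le P_{t-\tau/2}\,w(\tau/2)$ for $t\ge\tau/2$.

By Hopf's lemma, $w(t,x)\le-ax$ on $[\tau,T]\times[0,1]$ for some $a>0$. So $w(t,\cdot)$ vanishes only at $0$, and $\partial w(t,0)\le-a$. The convergence of the functions and of their derivatives shows that $m_1(t)-m_2(t)$ has exactly one zero, at which it changes sign. $\square$

## 5 Conclusions

The well-posedness theorem of [6] cannot be supplemented, under its hypotheses, by a finite description of the city. In the setting of Theorem 4.1, an arbitrarily small difference in housing costs creates infinitely many districts at almost every time. For the linear cost, the slope of the wage switches infinitely often between its two extreme values.

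Several cases are not covered. Proposition 3.1 uses the equality of the two viscosities, whereas the simulations of [6] use different ones. Apart from Remark 4.2(b), we have not treated edges lying on cycles. We have also left out branching networks for $p>1$ and concave commuting costs. For $p\ge2$ we have proved finiteness only in the regime of Proposition 4.3.

## A Appendix

We use the standard $L^q$ estimates for the heat equation and the following embeddings on a rectangle [12]. If $u\in W^{2,1}_2$, then $u\in C^{1/4}$ and $\partial u\in L^4$. If $u\in W^{2,1}_4$, then $u$ and $\partial u$ are Hölder continuous up to the boundary.

### A.1 Results for the Mean-Field Game System

The first result uses the Hopf–Cole transformation, as in [11].

**Proposition A.1.** *Let $S\in L^\infty((0,T)\times\Gamma)$, and let $m_0\in H^1(\Gamma)$ be positive. Conditions (i)–(iii) for one population have a unique solution $(\varphi,m)$. We have $\varphi\in W^{2,1}_4$. The density $m$ is continuous and positive on $[0,T]\times\Gamma$, and it is locally in $W^{2,1}_4$ inside each rectangle $(0,T)\times\Gamma_\alpha$. If $m_0=\bar m$ and $\|S\|_\infty\le s_0$, then (A.2) below holds with $C=C(s_0,\rho,T,\Gamma)$.*

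*Proof.* Set $V=S/(2\rho)$. Consider the linear problems
$$-\partial_t\psi-\partial^2\psi+V\psi=0,\quad\psi(T)=1,\qquad \partial_t\hat\psi-\partial^2\hat\psi+V\hat\psi=0,\quad\hat\psi(0)=\frac{m_0}{\psi(0)},\tag{A.1}$$
with continuity and Kirchhoff conditions. They have unique solutions in $W^{2,1}_2$. By the maximum principle, each solution lies between $e^{-T\|V\|_\infty}$ times the minimum of its datum and $e^{T\|V\|_\infty}$ times the maximum.

The $L^4$ estimates hold up to the vertices. Indeed, parametrize the edges at a vertex by the distance from it. The mean of the branches then satisfies a Neumann condition, and their differences satisfy a Dirichlet condition. Hence $\psi\in W^{2,1}_4$.

The Hamilton-Jacobi problem is equivalent to $\varphi=-2\rho\log\psi$. In particular $b$ is bounded, so the Fokker-Planck problem has a unique weak solution. Direct computation shows that it is $m=\psi\hat\psi\in W^{2,1}_2$. The local regularity of $m$ follows from
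$$\partial_tm-\partial^2m=b\,\partial m+m\,\partial b\in L^4 .$$

If $m_0=\bar m$, the bounds above give $|\psi-1|+|m-\bar m|\le C\|S\|_\infty$. Apply the $L^4$ estimate first to $\psi-1$ and then to $m-\bar m$, absorbing $b\,\partial m$ by interpolation. This gives
$$C^{-1}\le m\le C,\qquad \|\varphi\|_{W^{2,1}_4}+\|m-\bar m\|_{W^{2,1}_4}\le C\|S\|_\infty .\tag{A.2}$$
$\square$

The next result is a routine adaptation of the arguments in [6, 13]. We include it because the linear cost is not $C^1$.

**Proposition A.2.** *For $p\ge1$ and the data (4.1), (MFGOT) has a solution. It is unique up to changing $\theta_\iota$ on a null set of times.*

*Proof. Existence.* Let $\mathcal K$ be the set of pairs $\theta=(\theta_1,\theta_2)\in L^2((0,T)\times\Gamma)^2$ with the following properties at almost every time: both components are bounded by $B$ and $B$-Lipschitz, $\int_\Gamma\theta_1=0$, and $\theta_1(x)+\theta_2(y)\le c(x,y)$. This set is convex, and it is compact and metrizable in the weak topology.

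For $\theta\in\mathcal K$, let $m_\iota[\theta]$ be given by Proposition A.1 with $S=R^\iota+\theta_\iota$. By (A.2) and uniqueness, the map $\theta\mapsto m_\iota[\theta]$ is continuous from $\mathcal K$ to $C([0,T]\times\Gamma)$. Let $\mathcal T(\theta)$ be the set of maximizers in $\mathcal K$ of
$$\vartheta\longmapsto\sum_\iota\int_0^T\!\!\int_\Gamma\vartheta_\iota\,m_\iota[\theta].$$
The map $\mathcal T$ has nonempty convex values and a closed graph, so it has a fixed point $\theta$ by the Kakutani–Fan–Glicksberg theorem [10].

Testing with Kantorovich potentials that are frozen on short time intervals shows that the maximum equals $\int_0^T\mathcal C(m_1,m_2)\,dt$. Thus $\theta(t)$ is optimal for almost every $t$. Since the densities are positive, $\theta_1(t)$ and $\theta_2(t)$ are $c$-transforms of each other. At the remaining times we choose any normalized optimal pair.

*Uniqueness.* Two solutions of (i)–(iii) with the same initial data satisfy the Lasry–Lions identity
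$$\sum_\iota\int_0^T\!\!\int_\Gamma\Big[\frac{m_\iota+\tilde m_\iota}{2\rho_\iota}\,|\partial\varphi_\iota-\partial\tilde\varphi_\iota|^2+(S_\iota-\tilde S_\iota)(m_\iota-\tilde m_\iota)\Big]=0 .\tag{A.3}$$
It is obtained by differentiating $\int_\Gamma(\varphi_\iota-\tilde\varphi_\iota)(m_\iota-\tilde m_\iota)$ in time. For two solutions of (MFGOT), optimality of the potentials gives $\sum_\iota\int_\Gamma(\theta_\iota-\tilde\theta_\iota)(m_\iota-\tilde m_\iota)\ge0$. Hence $\partial\varphi_\iota=\partial\tilde\varphi_\iota$ and $m_\iota=\tilde m_\iota$.

The Hamilton-Jacobi equation now shows that $\theta_1-\tilde\theta_1$ depends only on $t$, so it vanishes by normalization. Then $\theta_2=\tilde\theta_2$ and $\varphi_\iota=\tilde\varphi_\iota$. $\square$

### A.2 Results for the Optimal Transport Problem

These facts are standard, see [17, Chapters 2 and 3]. Time is fixed.

**Proposition A.3.** *(i) If $p=1$, then $\theta_1=-\theta_2$ and $|\partial\theta_2|\le\kappa$. On a bridge, $\partial\theta_2=\kappa\operatorname{sgn}F$ wherever $F\ne0$.*

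*(ii) Let $p>1$, let $\Gamma$ be a chain and assume $A^{-1}\le m_\iota\le A$. Then almost everywhere $-\partial\theta_1$ and $\partial\theta_2$ have the sign of $F$, and their absolute values lie between $\kappa|F/A|^{p-1}$ and $\kappa|AF|^{p-1}$.*

*Proof.* (i) For $c=\kappa d$, a $c$-concave function is $\kappa$-Lipschitz and its $c$-transform is its opposite. If $F(x)>0$, the support of an optimal plan contains a pair $(y,y')$ with $y$ to the left and $y'$ to the right of $x$. Then $\theta_2(y')-\theta_2(y)=\kappa d(y,y')$. So $\theta_2$ has slope $\kappa$ along a geodesic from $y$ to $y'$, which passes through $x$. The case $F(x)<0$ is symmetric.

(ii) The increasing map $Y=M_2^{-1}\circ M_1$ is optimal. With $h(z)=\kappa|z|^{p-1}\operatorname{sgn}z$, at points of differentiability we have
$$-\partial\theta_1(x)=h(Y(x)-x),\qquad \partial\theta_2(x)=h(x-Y^{-1}(x)).$$
The claim follows from $F(x)=\int_x^{Y(x)}m_2=\int_{Y^{-1}(x)}^xm_1$. $\square$

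### A.3 Results for the Fourth Order Equation

Let $1\le p<2$. Let $F$ satisfy (3.1)–(3.2) in an open rectangle $\Omega$, with $F,\partial F,\partial^2F,\partial_tF$ continuous on $\overline\Omega$. For $0<r\le1$ and $N>0$, set
$$u(t,x)=N^{-1}F(t_0+r^2t,\ x_0+rx),\qquad k=(r^\beta/N)^{2-p}.$$
Then $Lu=\tilde g+\tilde e_0+\partial\tilde e_1$, where
$$\tilde gu\ge\lambda k|u|^p,\qquad|\tilde g|\le Kk|u|^{p-1},\qquad|\tilde e_0|+|\tilde e_1|\le Kr\big(|\partial u|+|\partial^2u|+|\partial_tu|\big).\tag{A.4}$$

**Proposition A.4.** *If $u$ is defined on $Q_{2R}$, then*
$$\int_{Q_R}\big(|\partial_tu|^2+|\partial^2u|^2+|\partial u|^2+k|u|^p\big)\le C(R,\lambda,K)\,\sup_{Q_{2R}}|u|^2 .$$
*If the time interval of $\Omega$ is $(0,T)$ and (4.2) holds, the estimate remains valid when both cylinders are intersected with the rescaled time interval.*

*Proof.* Let $\eta\in C_c^\infty(Q_{2R})$ satisfy $0\le\eta\le1$ and $\eta=1$ on $Q_R$. Put
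$$X^2=\int\big(|\partial_tu|^2+|\partial^2u|^2\big)\eta^4,\qquad Y^2=\int|\partial u|^2\eta^2,\qquad\Sigma=\sup_{Q_{2R}}|u| .$$
Testing the equation with $u\eta^4$ and using (A.4) gives
$$X^2+\lambda k\int|u|^p\eta^4\le C(X+Y)(Y+\Sigma).$$
Moreover
$$Y^2=-\int u\,\partial^2u\,\eta^2+\frac12\int u^2\,\partial^2(\eta^2)\le C(X\Sigma+\Sigma^2).$$
Young's inequality gives the estimate.

In the second case, the right-hand side of the first inequality also contains the value of $\int u\,\partial_tu\,\eta^4dx$ at the final time, minus its value at the initial time. By (4.2) the latter is zero, and the former equals
$$\int u\,\partial^2u\,\eta^4dx\le\frac12\int u^2\,\partial^2(\eta^4)\,dx\le C\Sigma^2 .\qquad\square$$

**Proposition A.5.** *There is $\delta_0=\delta_0(p,\lambda,K)>0$ with the following property. If $r\le1$, $Q_r(z)\subset\Omega$ and $|F|\le\delta_0r^\beta$ on $Q_r(z)$, then $F(z)=0$.*

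*If the time interval of $\Omega$ is $(0,T)$, (4.2) holds and $r^2\le T$, the same is true for $z\in\overline\Omega$ with $Q_r(z)$ replaced by $Q_r(z)\cap\{0<t<T\}$.*

*Proof.* Rescale at $z$ with $N=\delta_0r^\beta$. Then $|u|\le1$ on $Q_1$ and $k=\delta_0^{p-2}$. By Proposition A.4,
$$\|u\|_{C^{1/4}(Q_{1/2})}\le C,\qquad\int_{Q_{1/2}}|u|^p\le C\delta_0^{2-p},$$
with $C$ independent of $\delta_0$. In the second case the truncated cylinder has height at least $1/4$, so the constants are again uniform.

For $\delta_0$ small, these two bounds force $|u|\le2^{-\beta}$ on $Q_{1/2}$. Hence the hypothesis holds with $r/2$ in place of $r$. Iterating gives $F(z)=0$. $\square$

**Proposition A.6.** *Let $u_n$ be rescalings at a fixed point of $\Omega$, with $r_n\to0$ and $k_n\le1$. Assume that the sequence is bounded on each $Q_R$. Then a subsequence converges locally uniformly on $\mathbb R^2$ to a function $U$ with $\partial_t^iU,\partial^jU\in L^2_{\rm loc}$ for $i\le2$ and $j\le4$. If $k_n\to0$, then $LU=0$. If $U\ge0$, then $LU\ge0$.*

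*Proof.* By Proposition A.4, the sequence is locally bounded in $W^{2,1}_2$, so a subsequence converges locally uniformly. By (A.4), the terms $\tilde e_0,\tilde e_1$ tend to zero in $L^2_{\rm loc}$. Along a further subsequence, the terms $\tilde g$ converge weakly-$*$ in $L^\infty_{\rm loc}$ to some $G$. Thus $LU=G$. We have $G\ge0$ a.e. on $\{U>0\}$, and $G=0$ if $k_n\to0$.

Let $\mathcal H^s$ be the Sobolev space with Fourier weight $(1+\tau^2+\xi^4)^{s/4}$. Suppose that $U\in\mathcal H^s_{\rm loc}$ with $s\le3$, and let $\chi$ be a cut-off function. Then $L(\chi U)=\chi G+[L,\chi]U\in\mathcal H^{s-3}$, so $\chi U\in\mathcal H^{s+1}$. Starting from $s=0$ we reach $s=4$, which is the stated regularity.

The derivative of a Sobolev function of one variable vanishes a.e. on its zero set. Applying this repeatedly on almost every line gives $\partial_t^2U=\partial^4U=0$ a.e. on $\{U=0\}$. Hence $G=0$ a.e. there, which proves the last assertion. $\square$

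**Proposition A.7.** *Let $U\ge0$ be continuous on $\mathbb R^2$, with the regularity stated in Proposition A.6 and with $LU\ge0$. If $U=0$ on $\{0,1\}\times[1,11]$, then $U=0$ on $[0,1]\times\mathbb R$.*

*Proof.* Let $y=\sin^2((x-1)/3)$. Define $\zeta=y^2$ on $[1,1+3\pi]\subset[1,11]$ and $\zeta=0$ elsewhere. Then $\zeta\in W^{4,\infty}(\mathbb R)$, and inside its support
$$81\,(\zeta''''+\pi^2\zeta)=24-240y+(256+81\pi^2)y^2=24(1-5y)^2+(81\pi^2-344)y^2>0 .$$
Both $U\zeta$ and $\sin\pi t$ vanish at $t=0$ and $t=1$. Integration by parts therefore gives
$$0\le\int_0^1\!\!\int LU\,\zeta\sin\pi t=-\int_0^1\!\!\int U\,(\zeta''''+\pi^2\zeta)\sin\pi t .$$
Hence $U=0$ on $[0,1]\times[1,10]$.

Now fix $0<t_1<1$ and $x_1<1$, and put $w=x-x_1+1-A(t-t_1)^2$. Choose $A$ so large that the compact set $P=\{w\ge0,\ x\le3\}$ lies in the strip $0<t<1$. For an integer $n\ge5$,
$$L(w^n)=-2An\,w^{n-1}-n(n-1)\,w^{n-4}\big[(n-2)(n-3)-w^2(\partial_tw)^2\big].$$
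If $n$ is large, this is negative on $P\cap\{w>0\}$.

Let $\chi(x)\ge0$ be smooth, equal to $1$ for $x\le2$ and to $0$ for $x\ge3$. Since $U=0$ on $[0,1]\times[1,3]$,
$$0\le\iint LU\,\chi w_+^n=\iint U\,L(\chi w_+^n)=\iint_{\{x<1\}}U\,L(w_+^n).$$
Thus $U=0$ on $\{w>0,\ x<1\}$, and in particular at $(t_1,x_1)$. Points with $x_1>10$ are treated by reflection. $\square$

## References

1. Achdou, Y., Dao, M.-K., Ley, O., Tchou, N.: Finite horizon mean field games on networks. Calc. Var. Partial Differential Equations 59, 157 (2020)
2. Barilla, C., Carlier, G., Lasry, J.-M.: A mean field game model for the evolution of cities. J. Dyn. Games 8, 299–329 (2021)
3. Berkovitz, L.D., Pollard, H.: A non-classical variational problem arising from an optimal filter problem. Arch. Rational Mech. Anal. 26, 281–304 (1967)
4. Bernis, F.: Finite speed of propagation and asymptotic rates for some nonlinear higher order parabolic equations with absorption. Proc. Roy. Soc. Edinburgh Sect. A 104, 1–19 (1986)
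5. Bernis, F., McLeod, J.B.: Similarity solutions of a higher order nonlinear diffusion equation. Nonlinear Anal. 17, 1039–1068 (1991)
6. Camilli, F., Festa, A., Marzufero, L.: A network model for urban planning. arXiv:2408.05140
7. Fujita, M., Ogawa, H.: Multiple equilibria and structural transition of non-monocentric urban configurations. Reg. Sci. Urban Econ. 12, 161–196 (1982)
8. Fuller, A.T.: Relay control systems optimized for various performance criteria. In: Proceedings of the First IFAC Congress (Moscow, 1960). Butterworths, London (1961)
9. Galaktionov, V.A., Mitidieri, E., Pohozaev, S.I.: Variational approach to complicated similarity solutions of higher-order nonlinear PDEs. I. arXiv:0902.1425
10. Glicksberg, I.L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Amer. Math. Soc. 3, 170–174 (1952)
11. Guéant, O.: Mean field games equations with quadratic Hamiltonian: a specific approach. Math. Models Methods Appl. Sci. 22, 1250022 (2012)
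12. Ladyženskaja, O.A., Solonnikov, V.A., Ural'ceva, N.N.: Linear and Quasi-linear Equations of Parabolic Type. American Mathematical Society, Providence (1968)
13. Lasry, J.-M., Lions, P.-L.: Mean field games. Jpn. J. Math. 2, 229–260 (2007)
14. Lucas, R.E., Rossi-Hansberg, E.: On the internal structure of cities. Econometrica 70, 1445–1476 (2002)
15. Mitidieri, E., Pohozaev, S.I.: A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. Proc. Steklov Inst. Math. 234 (2001)
16. Petrosyan, A., Shahgholian, H., Uraltseva, N.: Regularity of Free Boundaries in Obstacle-Type Problems. American Mathematical Society, Providence (2012)
17. Santambrogio, F.: Optimal Transport for Applied Mathematicians. Birkhäuser, Cham (2015)
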